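\documentclass[12pt]{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\vd}{\,\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Sharp bounds for additive estimators of the local time\\ of a discretely observed threshold diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A stationary diffusion, whose drift and volatility are constant on each side of a known threshold, is sampled with lag $h$ up to time $T$. The usual estimators of its local time at the threshold are additive: they are sums of functions of a fixed number of consecutive observations. We determine how accurate such sums can be when the four parameters range over a compact set with non-empty interior. For bounded $h$ and $T\ge2$, their minimax mean squared error is $T\sqrt h\,\exp\{(h\log^2T)^{1/3}\}$, up to constants in front and in the exponent. The same expression is the minimax risk over all estimators for a panel of short independent paths with individual parameters. The condition $Th\to0$ in the drift central limit theorem of Mazzonetto and Pigato turns out to be necessary for their estimator, which is inconsistent at every fixed lag. A new additive statistic relaxes it to $h\le c(\log\log T)^3/(\log T)^2$, and no additive statistic improves on this order in mean square. Finally, for a fixed scale equivariant kernel of linear growth, the long time bias can be as small as $\exp(-ch^{-1/3})$, and the exponent $1/3$ is optimal.
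\end{abstract}

\noindent\textbf{AMS 2020:} primary: 62M05; secondary: 60J55; 62C20; 62F12.

\section{Introduction}

Let $X$ solve the stochastic differential equation
\begin{equation}\label{eq:sde}
\mathrm dX_t=b(X_t)\vd t+\sigma(X_t)\vd W_t,\qquad
(b(x),\sigma(x))=\begin{cases}(b_+,\sigma_+)&\text{if }x\ge0,\\ (b_-,\sigma_-)&\text{if }x<0,\end{cases}
\end{equation}
where $b_+<0<b_-$ and $\sigma_\pm>0$. Inference on the drift rests on the symmetric local time $L_T$ of $X$ at $0$. Up to boundary terms, the maximum likelihood estimator of $b_\pm$ from a continuous record is $\mp L_T/2$ divided by the time spent on the corresponding half-line \cite{LP20}. Given observations $X_0,X_h,\dots,X_{Nh}$, with $T=Nh$, Mazzonetto and Pigato \cite{MP} replace $L_T$ by the discrete Tanaka statistic
\begin{equation}\label{eq:tanaka}
L_{h,N}=2\sum_{j=0}^{N-1}|X_{(j+1)h}|\,\ind{X_{jh}X_{(j+1)h}<0}.
\end{equation}
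It is a sum of functions of consecutive observations, and it involves no unknown parameter. They obtain a central limit theorem (CLT) for the drift when $T\to\infty$ and $Th\to0$. They also state that $L_{h,N}/T$ and $L_T/T$ have the same long time limit for every fixed $h$.

We ask how large the lag can be for \emph{any} statistic with these two features. The fixed lag statement cannot hold as it stands.\footnote{Statements and numbering of \cite{MP} refer to the arXiv version of March 2024.} In the stationary regime each term of \eqref{eq:tanaka} has mean at most $2\EE|X_0|$, whereas $\EE L_h$ is proportional to $h$. In fact $L_{h,N}$ has a negative bias at every lag, of relative order $\sqrt h$ for small $h$ (Theorem~\ref{th:tanaka}).

Our main result, Theorem~\ref{th:main}, shows that other sums do far better, and identifies the limit. Assume that $X$ is stationary, that $h$ is bounded, that $T\ge2$, and that the parameters range over a compact set with non-empty interior. Among sums of functions of a fixed number of consecutive observations, the minimax mean squared error for $L_T$ lies between
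\[
c\,T\sqrt h\,e^{c\Lambda}\quad\text{and}\quad C\,T\sqrt h\,e^{C\Lambda},\qquad \Lambda=(h\log^2T)^{1/3}.
\]
This covers the three sampling regimes of \cite{MP} at once. For fixed $T$ it gives the classical rate $N^{1/4}$. For fixed $h$ it shows that the rate $\sqrt N$ is missed by a factor $\exp\{c(\log N)^{2/3}\}$, and by no more than a factor of this form. In between, the error can be made negligible for drift estimation up to lags of order $(\log\log T)^3/(\log T)^2$, and not beyond.

On a single path, the lower bound concerns additive statistics only. For a panel of short paths, each with its own parameters, it holds for every estimator (Theorem~\ref{th:panel}). We also treat statistics which, like \eqref{eq:tanaka}, are scale equivariant and require no tuning. Their optimal long time bias has the form $\exp(-ch^{-1/3})$ (Theorem~\ref{th:hom}).

\paragraph{Related work.}
On a fixed time interval, additive approximations of local time and their rate $N^{1/4}$ go back to \cite{Borodin,Jacod}. Discontinuous coefficients are treated in \cite{LP18,Maz}, and the $L^2$-optimal estimator for self-similar L\'evy processes in \cite{IP}. Error bounds for occupation functionals of stationary Markov processes are given in \cite{AC}.

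For threshold diffusions observed over a long time, the discretized likelihood is studied in \cite{MP,MPou} under the condition $Th\to0$, and \cite{HuXi} uses moments of the invariant law at fixed lag. For smooth coefficients, higher order corrections lead to conditions of the form $Nh^p\to0$ \cite{Kessler}. We are not aware of earlier parameter-free local time statistics with super-polynomially small bias in the model \eqref{eq:sde}, or of lower bounds on this bias.

When no unbiased estimator exists, a vanishing bias forces the variance to diverge, under general conditions \cite{DS}. Proposition~\ref{prop:key} below quantifies this in our model. The use of complex analysis for such trade-offs, and the duality between additive estimators and Le Cam's method, follow Polyanskiy and Wu \cite{PW}. Comparing diffusions with the same invariant law is also the starting point of the lower bounds in \cite{GHR}.

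\paragraph{Outline.}
Section~\ref{sec:results} contains the estimators and the statements, with comments in Section~\ref{sec:comments}. All proofs are in Section~\ref{sec:proofs}.

\section{Estimators and risk bounds}\label{sec:results}

The parameter $\theta=(b_+,b_-,\sigma_+,\sigma_-)$ belongs to $\Theta=(-\infty,0)\times(0,\infty)^3$. The process is reversible, with invariant density
\[
\mu(x)=\frac{L_\infty}{\sigma(x)^2}e^{-2U(x)},\qquad U(x)=\frac{|x\,b(x)|}{\sigma(x)^2},\qquad L_\infty=L_\infty(\theta)=\frac{2|b_+|b_-}{|b_+|+b_-}.
\]
We write $\PP_\theta$, or simply $\PP$, for the stationary law, and $\PP_x$ for the law started at $x$. Tanaka's formula gives $\EE L_T=TL_\infty$. We put $x^\pm=\max(\pm x,0)$ and $\alpha=2|b_+|/\sigma_+^2$.

Throughout, we fix a compact set $K\subset\Theta$ with non-empty interior, an integer $m\ge1$ and a number $h_0>0$. We assume $0<h\le h_0$ and $T\ge2$, and we set
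\[
\Lambda=(h\log^2T)^{1/3}.
\]
Constants $c,C\in(0,\infty)$ may change from line to line. Unless stated otherwise, they depend only on $K$, $m$ and $h_0$.

Let $Q^\pm_T=\int_0^T\ind{\pm X_s\ge0}\vd s$ and $Q^\pm_{h,N}=h\sum_{j<N}\ind{\pm X_{jh}\ge0}$. Any estimator $S$ of $L_T$ yields the drift estimator
\[
\overline b(S)=(\overline b^+(S),\overline b^-(S)),\qquad \overline b^\pm(S)=\mp\frac{S}{2Q^\pm_{h,N}},
\]
set to $0$ if the denominator vanishes. The moment estimator of \cite{MP} is $\overline b(L_{h,N})$. We write $b=(b_+,b_-)$ and
\[
\Sigma=\frac2{L_\infty}\operatorname{diag}(\sigma_+^2|b_+|,\ \sigma_-^2b_-),
\]
which is the asymptotic covariance of the continuous time maximum likelihood estimator \cite{LP20}.

\subsection{The discrete Tanaka statistic}

\begin{theorem}\label{th:tanaka}
Let $\theta\in\Theta$ and
\[
\delta(h)=\frac{|b_+|+b_-}{hL_\infty}\int_0^h\PP(X_0X_s<0)\vd s .
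\]
Then $0<\delta(h)<1$, and $\delta(h)\sim\frac{8}{3\sqrt{2\pi}}\frac{|b_+|+b_-}{\sigma_++\sigma_-}\sqrt h$ as $h\to0$. Moreover:
\begin{enumerate}[i)]
\item for fixed $h$ and any initial condition, almost surely as $N\to\infty$,
\[
L_{h,N}/T\to(1-\delta(h))L_\infty\quad\text{and}\quad\overline b(L_{h,N})\to(1-\delta(h))\,b;
\]
\item if $T\to\infty$ and $h\to0$, then under $\PP_\theta$
\[
\sqrt T\,\big(\overline b(L_{h,N})-(1-\delta(h))\,b\big)\xrightarrow{\mathrm{law}}\cN(0,\Sigma).
\]
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:variance}. Item i) corrects the limits given in \cite[Lemma~1 and Theorem~1]{MP}. By item ii), the condition $Th\to0$ of \cite[Theorem~2]{MP} is necessary for that CLT.

\subsection{Optimal additive statistics}\label{sec:optimal}

Let $N\ge m$ and $T=Nh$. An \emph{additive statistic} is a random variable
\begin{equation}\label{eq:additive}
S=\sum_{j=m}^Nf_j(X_{(j-m)h},\dots,X_{jh})
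\end{equation}
whose terms are square integrable under every $\PP_\theta$, $\theta\in K$. The measurable kernels $f_j$ may depend on $j$, $h$, $N$ and $K$, but not on $\theta$. The normalized minimax risk of this class is
\[
\cR(h,N)=\inf_{S\text{ additive}}\ \sup_{\theta\in K}\ \frac1T\,\EE_\theta\big[(S-L_T)^2\big].
\]

We now construct our estimators. Define $p_j$ and $q_j$ by the Taylor expansions $(1+s)^{-4}e^{-s}=\sum_jp_js^j$ and $(1+s)^4e^s=\sum_jq_js^j$, and let
\begin{equation}\label{eq:kappa}
\phi(t)=\sum_{j\ge0}p_{j+1}\frac{t^j}{j!},\qquad \chi(t)=\sum_{j\ge0}q_j\frac{t^j}{j!},\qquad
\kappa(r,D)=-2\int_0^D\phi(r+D-t)\chi(t)\vd t .
\end{equation}
To a weight $\omega:(0,\infty)^2\to\RR$ we associate the kernel and the statistic
\begin{equation}\label{eq:kernel}
f^\omega(x,y)=\int_0^{(y-x^+)^+}\big(\ind{x>0}\,\omega(x,u)+\omega(y-u,u)\big)\vd u,\qquad
S^\omega=\sum_{j=0}^{N-1}f^\omega(X_{jh},X_{(j+1)h}).
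\end{equation}
The statistic $S^\omega$ is additive for every $m\ge1$. Let $L^*_{h,N}$ denote $S^\omega$ for the weight
\begin{equation}\label{eq:tuned}
\omega(a,u)=\kappa\Big(\frac a\varepsilon,\frac u\varepsilon\Big),\qquad
\varepsilon=\min\Big\{\sqrt h,\ \frac1{\overline\alpha\log T}\Big\},\qquad\overline\alpha=\max_{\theta\in K}\alpha .
\end{equation}

\begin{theorem}\label{th:main}
For all $h\le h_0$ and $N\ge m$ with $T=Nh\ge2$,
\[
c\sqrt h\,e^{c\Lambda}\ \le\ \cR(h,N)\ \le\ \sup_{\theta\in K}\frac1T\,\EE_\theta\big[(L^*_{h,N}-L_T)^2\big]\ \le\ C\sqrt h\,e^{C\Lambda}.
\]
\end{theorem}

The upper bound is proved in Section~\ref{sec:upper} and the lower bound in Section~\ref{sec:lower}. To state the consequence for the drift, let
\[
\cE^\pm(S)=\frac1{\sqrt T}\Big(\mp\frac S2-b_\pm Q^\pm_{h,N}\Big).
\]
When $Q^\pm_{h,N}>0$, this is the error $\sqrt T(\overline b^\pm(S)-b_\pm)$ multiplied by the occupation fraction $Q^\pm_{h,N}/T$.

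\begin{corollary}\label{cor:drift}
Let $T\to\infty$ with $h\le h_0$, and put $h^*(T)=(\log\log T)^3/(\log T)^2$. There are positive constants $c_*,C_*$, depending on $K,m,h_0$, with the following properties.
\begin{enumerate}[i)]
\item If $h\le c_*h^*(T)$, then $\cR(h,N)\to0$ and, under $\PP_\theta$ for every $\theta\in K$,
\[
\sqrt T\,\big(\overline b(L^*_{h,N})-b\big)\xrightarrow{\mathrm{law}}\cN(0,\Sigma).
\]
\item If $h\ge C_*h^*(T)$, then $\cR(h,N)\to\infty$ and $\inf_{S\text{ additive}}\sup_{\theta\in K}\EE_\theta[\cE^\pm(S)^2]\to\infty$.
\end{enumerate}
\end{corollary}

\subsection{Panels with individual parameters}

Let $X^1,\dots,X^n$ be independent stationary solutions of \eqref{eq:sde}, with parameters $\theta_1,\dots,\theta_n\in K$. Each path is observed at times $0,h,\dots,mh$. The total observation time is now $T=nmh$, and the target is the total local time $\mathbb L=\sum_iL_{mh}(X^i)$.

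\begin{theorem}\label{th:panel}
For all $h\le h_0$ and $n$ with $T=nmh\ge2$,
\[
c\sqrt h\,e^{c\Lambda}\ \le\ \inf_S\ \sup_{\theta_1,\dots,\theta_n\in K}\ \frac1T\,\EE\big[(S-\mathbb L)^2\big]\ \le\ C\sqrt h\,e^{C\Lambda},
\]
where the infimum is over all measurable functions $S$ of the observations.
\end{theorem}

The proof is in Section~\ref{sec:panel}.

\subsection{Statistics without tuning}

The kernel of $L^*_{h,N}$ depends on $h$, $T$ and $\overline\alpha$, while that of $L_{h,N}$ is a single function. Call a measurable $f:\RR^{m+1}\to\RR$ \emph{equivariant} if $f(r\bx)=rf(\bx)$ for all $r>0$ and $f$ is bounded on the unit sphere. Its long time bias at lag $h$ is
\[
e_f(h,\theta)=\frac1h\,\EE_\theta[f(X_0,X_h,\dots,X_{mh})]-L_\infty(\theta).
\]
The kernel of $L_{h,N}$ is equivariant. So is the kernel $f^\circ$ obtained from \eqref{eq:kernel} with $\omega(a,u)=\kappa(a/u,1)$. We denote the corresponding statistic by $L^\circ_{h,N}$.

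\begin{theorem}\label{th:hom}
\begin{enumerate}[i)]
\item For $\theta\in K$, $h\le h_0$ and $T\ge2$,
\[
|e_{f^\circ}(h,\theta)|\le Ce^{-ch^{-1/3}},\qquad
\frac1T\,\EE_\theta\big[(L^\circ_{h,N}-L_T)^2\big]\le C\big(\sqrt h+Te^{-ch^{-1/3}}\big).
\]
If $T\to\infty$ and $h\log^3T\to0$, then $\sqrt T(\overline b(L^\circ_{h,N})-b)\xrightarrow{\mathrm{law}}\cN(0,\Sigma)$ under $\PP_\theta$, for every $\theta\in\Theta$.
\item For every $m\ge1$, every equivariant $f:\RR^{m+1}\to\RR$ and every $\theta\in\Theta$,
\[
\limsup_{h\to0}\ h^{1/3}\log|e_f(h,\theta)|>-\infty .
\]
\end{enumerate}
\end{theorem}

Item i) is proved in Section~\ref{sec:upper} and item ii) in Section~\ref{sec:hom}.

\subsection{Derivation of the estimators and comments}\label{sec:comments}

\paragraph{Where the kernels come from.}
A reflection identity (Lemma~\ref{lem:reflection}) shows that the mean of $f^\omega(X_0,X_h)$ depends on the negative half-line only through the factor $L_\infty$. This mean equals $hL_\infty$ for all $h$ if
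\begin{equation}\label{eq:ideal}
\int_0^\infty e^{-\alpha a}\omega(a,u)\vd a=2\int_{-u}^0e^{-\alpha a}\vd a\qquad\text{for all }u>0 .
\end{equation}
Removing the bias thus amounts to extrapolating an exponential function, of unknown rate, across the threshold. No weight does so exactly for all $\alpha$. The weight $\kappa(a/\varepsilon,u/\varepsilon)$ makes the error proportional to $e^{-1/(\alpha\varepsilon)}$, at the price of a factor $\exp(C\sqrt{u/\varepsilon})$. Averaging this factor over a Gaussian increment $u$ gives $\exp\{C(h/\varepsilon^2)^{1/3}\}$, which explains $\Lambda$.

\paragraph{Why they cannot be improved.}
If the drift is multiplied by a large number, consecutive observations become almost independent. Slowing down time then hardly changes their joint law, but it changes $L_\infty$. Such parameters lie far outside $K$. However, the bias of a kernel is a holomorphic function of the multiplier, and this carries the obstruction back to $K$.

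\paragraph{Scope of the bounds.}
The constants in the two exponents of Theorem~\ref{th:main} are not shown to agree, and we have not tried to optimize the kernels for finite samples. The restriction to additive statistics matters. If $\alpha$ is known, the weight $\omega(a,u)=2(e^{\alpha u}-1)$ satisfies \eqref{eq:ideal}. On a single long path one can estimate $\alpha$ first, and our lower bound says nothing about such two-stage procedures or about exact likelihood methods. Theorem~\ref{th:panel} shows that no procedure escapes the bound when the parameters vary across short paths.

\section{Technical material and proofs}\label{sec:proofs}

\subsection{Technical tools: transition density and mixing}

Fix $\theta\in K$. For $z>0$ let $\theta^z=(zb_+,zb_-,\sigma_+,\sigma_-)$. We use two scaling relations. If $X$ has parameter $\theta^z$, then
\begin{equation}\label{eq:scaling}
(zX_{t/z^2})_t\text{ has parameter }\theta,\qquad (X_{rt})_t\text{ has parameter }(rzb_\pm,\sqrt r\sigma_\pm).
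\end{equation}
Let $\beta(x)=|b(x)|/\sigma(x)$, with values $\beta_\pm$. Put $\gamma=\beta_+/\sigma_++\beta_-/\sigma_-$, $\bar x=x/\sigma(x)$ and
\[
g_t(x)=\frac{e^{-x^2/2t}}{\sqrt{2\pi t}},\qquad H_a(t)=\frac at\,g_t(a),\qquad
v_\pm=\frac{\sqrt{z^2\beta_\pm^2+2\lambda}-z\beta_\pm}{\sigma_\pm}.
\]
Let $v(x)=v_\pm$ according to the sign of $x$. Under $\theta^z$, the hitting time of $0$ from $x$ has Laplace transform $e^{-v(x)|x|}$. The classical formula for the resolvent (see \cite{IM} and \cite[Section~4.1]{MP}) shows that the paths from $x$ to $y$ which visit $0$ contribute
\begin{equation}\label{eq:resolvent}
\frac{2e^{-2zU(y)}}{\sigma(y)^2}\ \frac{e^{-v(x)|x|-v(y)|y|}}{v_++v_-}
\end{equation}
to the resolvent density. The other paths are those of a killed Brownian motion with drift.

To invert \eqref{eq:resolvent}, write $(v_++v_-)^{-1}=\int_0^\infty e^{-\ell(v_++v_-)}\vd\ell$ and recall that $H_a$ has Laplace transform $e^{-a\sqrt{2\lambda}}$. The transition density under $\theta^z$ is then $2\sigma(y)^{-2}e^{z(U(x)-U(y))}k^z_t(x,y)$, where
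\begin{align*}
k^z_t(x,y)&=\ind{xy>0}\frac{\sigma(x)}2e^{-z^2\beta(x)^2t/2}\big(g_t(\bar x-\bar y)-g_t(\bar x+\bar y)\big)+\hat k^z_t(x,y),\\
\hat k^z_t(x,y)&=t\int_0^\infty\!\!\int_0^1e^{z\gamma\ell-z^2t(\beta_+^2q+\beta_-^2(1-q))/2}\,
H_{\frac{x^++y^++\ell}{\sigma_+}}(qt)\,H_{\frac{x^-+y^-+\ell}{\sigma_-}}((1-q)t)\vd q\vd\ell .
\end{align*}
Formulas of this type are known \cite{KS,GS}. The stationary density of $(X_0,X_t,\dots,X_{mt})$ under $\theta^z$ is
\begin{equation}\label{eq:joint}
J_{z,t}(\bx)=\frac{zL_\infty(\theta)}2\,e^{-z(U(x_0)+U(x_m))}\prod_{i=0}^m\frac2{\sigma(x_i)^2}\prod_{i=1}^mk^z_t(x_{i-1},x_i).
\end{equation}

The upper bound in item i) below has the form of \cite[Lemma~10]{MP}. We give an independent proof.

\begin{lemma}\label{lem:density}
\begin{enumerate}[i)]
\item For real $z,t>0$,
\[
c\,e^{-Cz^2t}g_t(\bar x-\bar y)\le k^z_t(x,y)\le C(1+z\sqrt t)\,g_t(\bar x-\bar y).
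\]
\item The function $k^z_t(x,y)$ is holomorphic in $\{\re z>0,\ \re t>0\}$. With $t'=1/\re(1/t)$,
\[
|k^z_t(x,y)|\le C\,(t'/|t|)^2\,e^{C|z|^2t'}g_{t'}(\bar x-\bar y).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
i) Clearly $k^z_t\ge e^{-Cz^2t}k^0_t$. The Laplace transform at $z=0$ shows that $\hat k^0_t(x,y)=\frac{\sigma_+\sigma_-}{\sigma_++\sigma_-}g_t(|\bar x|+|\bar y|)$. Hence $k^0_t(x,y)\ge c\,g_t(\bar x-\bar y)$, which gives the lower bound.

The function $t\mapsto k^z_t(0,0)$ is a diagonal value of a symmetric transition density, so it is non-increasing. Its Laplace transform is $(v_++v_-)^{-1}\le C(z/\lambda+\lambda^{-1/2})$. Taking $\lambda=1/t$ gives $k^z_t(0,0)\le C(1+z\sqrt t)g_t(0)$.

By \eqref{eq:resolvent}, $\hat k^z_\cdot(x,y)$ is the convolution in time of $k^z_\cdot(0,0)$ with two non-negative functions bounded by $H_{|\bar x|}$ and $H_{|\bar y|}$. Here $H_0$ is read as the Dirac mass. Since $H_a*H_{a'}*g_\cdot(0)=g_\cdot(a+a')$, we obtain $\hat k^z_t(x,y)\le C(1+z\sqrt t)g_t(|\bar x|+|\bar y|)$. The upper bound follows.

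ii) We have $t'\ge|t|$, $|g_t|=(t'/|t|)^{1/2}g_{t'}$ and $|H_a(qt)|=(t'/|t|)^{3/2}H_a(qt')$. Taking moduli inside the integral gives
\[
|\hat k^z_t|\le(t'/|t|)^2e^{C|z|^2t'}\,\hat k^{\re z}_{t'},
\]
and i) yields the bound. The integrand is holomorphic and the integral of its modulus is locally bounded, so the integral is holomorphic.
\end{proof}

Let $\mathcal D(\psi)=\frac12\int\sigma^2(\psi')^2\mu$ be the Dirichlet form of $X$. Integration by parts and the Cauchy--Schwarz inequality give
\[
\int_0^\infty(\psi-\psi(0))^2e^{-\alpha x}\vd x\le\frac4{\alpha^2}\int_0^\infty(\psi')^2e^{-\alpha x}\vd x,
\]
and likewise on the negative side. Hence $\Var_\mu\psi\le C\mathcal D(\psi)$. In other words, $X$ has a spectral gap, uniformly on $K$.

\begin{lemma}\label{lem:mixing}
For real $z>0$ and $0<s\le t$, we have $\int|J_{z,t}-J_{z,s}|\le Ce^{-cz^2s}$.
\end{lemma}

\begin{proof}
By \eqref{eq:scaling} we may take $z=1$, and we may assume $s\ge1$. Let $p_t$ be the transition density. Lemma~\ref{lem:density} gives $\|p_1(x,\cdot)/\mu\|_{L^2(\mu)}\le Ce^{U(x)}$. By the spectral gap, $\int|p_t(x,y)-\mu(y)|\vd y\le Ce^{U(x)-ct}$ for $t\ge1$. Note that $\int e^U\mu\le C$. Replacing the factors $p_t(x_{i-1},x_i)$ by $\mu(x_i)$ one at a time, we get $\int|J_{1,t}-\mu^{\otimes(m+1)}|\le Ce^{-ct}$. The same holds for $s$.
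\end{proof}

\subsection{Variance bounds and proof of Theorem~\ref{th:tanaka}}\label{sec:variance}

Let $w(x)=(1+|x|/\sqrt h)^{-2}$. The next lemma uses the spectral variance bound for reversible processes, as in \cite{KV}.

\begin{lemma}\label{lem:variance}
Let $\xi$ be a functional of $(X_s)_{s\le h}$, and let $\xi_j$ be the same functional of $(X_{jh+s})_{s\le h}$. Suppose that $\theta\in K$ and
\begin{equation}\label{eq:envelope}
\EE_x[\xi^2]^{1/2}\le B\sqrt h\,w(x),\qquad x\in\RR .
\end{equation}
Then $\EE[\xi^2]\le CB^2h^{3/2}$, and
\[
\Var\sum_{j<N}\xi_j\le CN\Big(B^2h^{3/2}+\frac{(\EE\xi)^2}h\Big),\qquad
\EE\Big[\Big(\sum_{j<N}\xi_j\Big)^2\Big]\le CB^2T\sqrt h+CN^2(\EE\xi)^2 .
\]
\end{lemma}

\begin{proof}
The first claim holds because $\int w^2\mu\le C\sqrt h$. The variables $\xi_j-\EE_{X_{jh}}\xi$ are martingale differences, so their sum has variance at most $N\EE[\xi^2]$.

It remains to treat $\sum_j\varphi(X_{jh})$, where $\varphi(x)=\EE_x\xi-\EE\xi$. The spectral theorem and the inequality $\coth(s/2)\le1+2/s$ give
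\[
\Var\sum_{j<N}\varphi(X_{jh})\le N\Big(\int\varphi^2\mu+\frac2h\sup_{\mathcal D(\psi)\le1}\Big(\int\varphi\psi\mu\Big)^2\Big).
\]
If $\mathcal D(\psi)\le1$, then $|\psi(x)-\psi(0)|\le C\sqrt{|x|/\mu(x)}$ by the Cauchy--Schwarz inequality. Since $\varphi$ is centered,
\[
\Big|\int\varphi\psi\mu\Big|\le C\int|\varphi(x)|\sqrt{|x|\mu(x)}\vd x\le CBh^{5/4}+C|\EE\xi| .
\]
This proves the variance bound. The last claim follows because $N/h\le N^2$.
\end{proof}

Let $Z=h^{-1/2}\sup_{s\le h}|X_s-X_0|$. The coefficients are bounded, so $\EE_xe^{cZ^2}\le C$ for all $x$. If the path started at $x$ reaches $0$ by time $h$, then
\begin{equation}\label{eq:hit}
1\le(1+Z)^2w(x).
\end{equation}
Suppose that $\xi$ vanishes on paths avoiding $0$ and that $\EE_x[\xi^4]^{1/4}\le B\sqrt h$. By \eqref{eq:hit} and the Cauchy--Schwarz inequality, $\xi$ satisfies \eqref{eq:envelope} with constant $CB$. This applies with $B=C$ to $L_{h,1}$ and, by Tanaka's formula, to $L_h$. It applies with $B=\sqrt h$ to the centered variable $Q^\pm_{h,1}-Q^\pm_h$.

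Let $M^\pm_T=\sigma_\pm\int_0^T\ind{\pm X_s\ge0}\vd W_s$. Tanaka's formula gives, for any statistic $S$,
\begin{equation}\label{eq:drift}
\sqrt T\,\cE^\pm(S)=M^\pm_T\mp\tfrac12(S-L_T)+r^\pm,\qquad
r^\pm=\mp(X_T^\pm-X_0^\pm)-b_\pm(Q^\pm_{h,N}-Q^\pm_T).
\end{equation}
By Lemma~\ref{lem:variance}, $\EE[(r^\pm)^2]\le C(1+Th^{3/2})$. Moreover $\EE Q^\pm_{h,N}=TL_\infty/(2|b_\pm|)$, and $\Var Q^\pm_{h,N}\le CT$ by the spectral gap. The martingales $M^\pm$ are orthogonal, with brackets $\sigma_\pm^2Q^\pm_T$. Therefore the ergodic theorem and the martingale CLT show that, if $T\to\infty$ and $h\to0$,
\begin{equation}\label{eq:clt}
\EE[(S-L_T)^2]=o(T)\quad\Longrightarrow\quad\sqrt T\,(\overline b(S)-b)\xrightarrow{\mathrm{law}}\cN(0,\Sigma).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:tanaka}]
We choose $K$ containing $\theta$. Almost surely, $X_h^+-X_0^+=\ind{X_0>0}(X_h-X_0)+L_{h,1}/2$. Comparison with Tanaka's formula gives
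\[
L_{h,1}-L_h=2\int_0^h\big(\ind{X_s>0}-\ind{X_0>0}\big)\vd X_s .
\]
By stationarity, $\PP(X_0<0<X_s)=\PP(X_s<0<X_0)$. Taking expectations, we find $\EE L_{h,1}=(1-\delta(h))hL_\infty$. The transition density is positive, so $0<\delta(h)<1$.

For $z=1$ we have $\int_0^\infty2\sigma_+^{-2}e^{-(\alpha+v_+)y}\vd y=v_+/\lambda$, and similarly on the negative side. By \eqref{eq:resolvent}, the Laplace transform of $s\mapsto\PP(X_0X_s<0)$ is
\[
\frac{L_\infty}{\lambda^2}\,\frac{v_+v_-}{v_++v_-}\sim\frac{\sqrt2\,L_\infty}{\sigma_++\sigma_-}\,\lambda^{-3/2},\qquad\lambda\to\infty .
\]
Karamata's Tauberian theorem and $\Gamma(5/2)=3\sqrt\pi/4$ give the equivalent of $\delta(h)$.

Under $\PP$, item i) is the ergodic theorem. It extends to any initial condition, since the law of $X_h$ is absolutely continuous with respect to $\mu$.

For ii), identity \eqref{eq:drift} gives, when $Q^\pm_{h,N}>0$,
\[
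Q^\pm_{h,N}\big(\overline b^\pm(L_{h,N})-(1-\delta(h))b_\pm\big)=M^\pm_T+r^\pm+\Big[\delta(h)b_\pm Q^\pm_{h,N}\mp\tfrac12(L_{h,N}-L_T)\Big].
\]
The bracket is centered. By \eqref{eq:hit}, $\delta(h)\le C\sqrt h$ uniformly on $K$. Lemma~\ref{lem:variance} thus yields
\begin{equation}\label{eq:vartanaka}
\Var(L_{h,N}-L_T)\le CT\sqrt h .
\end{equation}
So the bracket has variance $o(T)$, and we conclude as for \eqref{eq:clt}.
\end{proof}

\subsection{Proofs of the upper bounds}\label{sec:upper}

For $u>0$, let $\tau_u$ be the first time at which $\sigma_+W_t+b_+t$ reaches $-u$. Put $F_h(u)=\PP(\tau_u\le h)$. Then $F_h(u)\le Ce^{-cu^2/h}$.

\begin{lemma}\label{lem:reflection}
For $a,u>0$,
\begin{equation}\label{eq:reflection}
\mu(a)\PP_a(X_h>a+u)+\mu(a+u)\PP_{a+u}(X_h<a)=\mu(a+u)F_h(u).
\end{equation}
If $\sup_a|\omega(a,u)|$ is bounded by an exponential function of $u$, then
\begin{equation}\label{eq:bias}
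\EE[f^\omega(X_0,X_h)]-hL_\infty=\frac{L_\infty}{\sigma_+^2}\int_0^\infty e^{-\alpha u}F_h(u)
\Big(\int_0^\infty e^{-\alpha a}\omega(a,u)\vd a-\frac{2(e^{\alpha u}-1)}\alpha\Big)\vd u .
\end{equation}
\end{lemma}

\begin{proof}
Let $y>a$. A path from $y+u$ to $a$ must first reach $y$, and until then it is a Brownian motion with drift. Hence $p_h(y+u,a)=\int_0^hp_{h-t}(y,a)\,\PP(\tau_u\in\mathrm dt)$. We apply detailed balance on both sides and use $\mu(y+u)=e^{-\alpha u}\mu(y)$. This gives
\[
\mu(a)p_h(a,y+u)=\mu(a+u)\int_0^hp_{h-t}(a,y)\,\PP(\tau_u\in\mathrm dt).
\]
The strong Markov property also gives $\PP_{a+u}(X_h<a)=\int_0^h\PP_a(X_{h-t}<a)\,\PP(\tau_u\in\mathrm dt)$. Integrate the first identity over $y>a$ and add $\mu(a+u)$ times the second. The result is \eqref{eq:reflection}.

The first summand in $f^\omega(X_0,X_h)$ has mean $\iint\omega(a,u)\mu(a)\PP_a(X_h>a+u)\vd a\vd u$. By reversibility, the second has mean $\iint\omega(a,u)\mu(a+u)\PP_{a+u}(X_h<a)\vd a\vd u$. Thus
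\[
\EE[f^\omega(X_0,X_h)]=\frac{L_\infty}{\sigma_+^2}\int_0^\infty\!\!\int_0^\infty\omega(a,u)e^{-\alpha(a+u)}F_h(u)\vd a\vd u .
\]
It remains to check that $\frac2\alpha\int_0^\infty(1-e^{-\alpha u})F_h(u)\vd u=\sigma_+^2h$. The Laplace transform of $h\mapsto F_h(u)$ is $e^{-v_+u}/\lambda$, with $z=1$. So the left-hand side has Laplace transform $2/(\lambda v_+(v_++\alpha))=\sigma_+^2/\lambda^2$, as required.
\end{proof}

\begin{lemma}\label{lem:kappa}
For $r,D,s>0$, we have $|\kappa(r,D)|\le Ce^{6\sqrt D}(1+r)^{-2}$ with an absolute constant $C$, and
\[
\Big|\int_0^\infty e^{-sr}\kappa(r,D)\vd r-\frac{2(e^{sD}-1)}s\Big|\le2D\exp\Big(sD+5\sqrt D-\frac1s\Big).
\]
\end{lemma}

\begin{proof}
Let $\Phi(s)=(s/(1+s))^4e^{-1/s}$. By termwise integration, the Laplace transforms of $\phi$ and $\chi$ are $\Phi(s)-1$ and $1/(s\Phi(s))$ for $\re s>1$. Hence $\chi+\phi*\chi=1$. Since $0\le q_j\le5^j/j!$, we have $0\le\chi(t)\le e^{2\sqrt{5t}}\le e^{5\sqrt t}$.

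The function $\phi(t)+5e^{-t}$ has Laplace transform $\Phi(s)-1+5/(1+s)$. This transform is holomorphic in $\re s>0$, continuous in $\re s\ge0$, and $O(|s|^{-2})$ at infinity. So the inversion integral can be moved to the imaginary axis. There the transform is $C^1$, with an absolutely continuous derivative. Its second derivative is bounded near $0$, thanks to the factor $s^4$, and is $O(|s|^{-4})$ at infinity. Two integrations by parts give $|\phi(t)|\le C(1+t)^{-2}$. The bound on $\kappa$ follows, and the transform of $\phi$ equals $\Phi-1$ for all $s>0$.

Let $\chi_D=\chi\mathbf 1_{[0,D]}$. The function $\chi_D+\phi*\chi_D$ equals $1$ on $[0,D]$, and it equals $-\kappa(t-D,D)/2$ at $t>D$. Taking Laplace transforms,
\[
\int_0^\infty e^{-sr}\kappa(r,D)\vd r=\frac{2(e^{sD}-1)}s-2e^{sD}\Phi(s)\int_0^De^{-st}\chi(t)\vd t .
\]
We conclude using $0\le\Phi(s)\le e^{-1/s}$ and the bound on $\chi$.
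\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{th:main} and of Theorem~\ref{th:hom}-i)]
Both weights have the form $\omega(a,u)=\kappa(a/\varepsilon,u/\varepsilon)$. The bandwidth $\varepsilon$ is given by \eqref{eq:tuned} in the first case, and $\varepsilon=u$ in the second. Let $\xi=f^\omega(X_0,X_h)-L_h$. We combine \eqref{eq:bias} with Lemma~\ref{lem:kappa}, taking $s=\alpha\varepsilon$ and $D=u/\varepsilon$:
\begin{equation}\label{eq:biasbound}
|\EE\xi|\le C\int_0^\infty u\,\exp\Big(-\frac{cu^2}h+5\sqrt{\frac u\varepsilon}-\frac1{\alpha\varepsilon}\Big)\vd u .
\end{equation}
In $f^\omega(x,X_h)$ the weight is evaluated only at points with $a\ge x^+$ and $u\le\sqrt hZ$. Also, $w(x^+)\le(1+Z)^2w(x)$ whenever $f^\omega(x,X_h)\ne0$. This is trivial for $x\ge0$ and follows from \eqref{eq:hit} for $x<0$.

\emph{The statistic $L^*_{h,N}$.} Put $y=\sqrt h/\varepsilon$, so that $y\ge1$ and $y^{2/3}\le C(1+\Lambda)$. By Lemma~\ref{lem:kappa},
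\[
|f^\omega(x,X_h)|\le C\sqrt h\,(1+Z)^3e^{6\sqrt{yZ}}\,w(x).
\]
By Young's inequality, for every $c'>0$ there is $C'$ such that $\sqrt{yr}\le c'r^2+C'y^{2/3}$ for all $r,y\ge0$. Hence $\xi$ satisfies \eqref{eq:envelope} with $B=Ce^{C\Lambda}$.

We use the same inequality in \eqref{eq:biasbound}, with $u=r\sqrt h$. Since $1/(\alpha\varepsilon)\ge\frac12\log T+c/\sqrt h$, we get
\begin{equation}\label{eq:tunedbias}
|\EE\xi|\le Ch\,e^{C\Lambda}e^{-1/(\alpha\varepsilon)}\le Ch^{3/2}T^{-1/2}e^{C\Lambda}.
\end{equation}
Lemma~\ref{lem:variance} now gives $\EE[(L^*_{h,N}-L_T)^2]\le CT\sqrt h\,e^{C\Lambda}$.

\emph{The statistic $L^\circ_{h,N}$.} At the relevant points, $|\omega(a,u)|\le C(1+a/u)^{-2}\le C(1+Z)^2w(x^+)$. So \eqref{eq:envelope} holds with $B=C$. For all $r>0$ we have $r^2+1/(r\sqrt h)\ge h^{-1/3}$. Therefore \eqref{eq:biasbound} gives
\[
|\EE\xi|\le Ch\int_0^\infty r\,e^{-cr^2-c/(r\sqrt h)}\vd r\le Ch\,e^{-ch^{-1/3}}.
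\]
This is the bias bound, and Lemma~\ref{lem:variance} gives the risk bound. If $T\to\infty$ and $h\log^3T\to0$, the risk bound tends to $0$ for any choice of $K$. The CLT then follows from \eqref{eq:clt}.
\end{proof}

\subsection{Proof of the lower bound in Theorem~\ref{th:main}}\label{sec:lower}

Fix an interior point $\theta_0=(b_\pm,\sigma_\pm)$ of $K$. Choose $\rho\in(0,1)$ and $\eta\in(0,1/2]$ such that
\[
K_0=\big\{(rzb_\pm,\sqrt r\sigma_\pm):\ 1\le z\le1+2\eta,\ r\in\{\rho,1\}\big\}\subset K .
\]
Let $P_\theta$ be the law of $(X_0,X_h,\dots,X_{mh})$ under $\PP_\theta$, and let $P_0=P_{\theta_0}$. We write $P_\theta f=\int f\vd P_\theta$. From now on $U$ and $J_{z,t}$ are those of $\theta_0$. By \eqref{eq:scaling}, the point of $K_0$ indexed by $(z,r)$ has density $J_{z,rh}$ and local time rate $rzL_\infty(\theta_0)$.

Let $\re z\ge1$ and $r\in\{\rho,1\}$. Formula \eqref{eq:joint}, Lemma~\ref{lem:density} and the inequality $g_{\rho h}\le Cg_h$ give
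\begin{align*}
|J_{z,rh}(\bx)|&\le C|z|e^{C|z|^2h}\,e^{-(U(x_0)+U(x_m))\re z}\prod_{i=1}^mg_h(\bar x_i-\bar x_{i-1}),\\
J_{1,h}(\bx)&\ge c\,e^{-U(x_0)-U(x_m)}\prod_{i=1}^mg_h(\bar x_i-\bar x_{i-1}).
\end{align*}
In particular $J_{z,rh}/J_{1,h}$ is bounded, locally uniformly in $z$, and $P_\theta\le CP_0$ on $K_0$. Integrating first in $x_m,\dots,x_1$ and then in $x_0$, we find
\begin{equation}\label{eq:L2complex}
\int\frac{|J_{z,rh}|^2}{J_{1,h}}\le C\,\frac{|z|^2}{\re z}\,e^{C|z|^2h}.
\end{equation}
For real $z\ge1$, item i) of Lemma~\ref{lem:density} gives the better bound $J_{z,rh}/J_{1,h}\le Cz(1+z\sqrt h)^m$. Together with Lemma~\ref{lem:mixing}, it implies
\begin{equation}\label{eq:L2real}
\int\frac{(J_{z,h}-J_{z,\rho h})^2}{J_{1,h}}\le Cz\,e^{-cz^2h}.
\end{equation}

The following trade-off between bias and variance is the main step.

\begin{proposition}\label{prop:key}
There is $c_0>0$, depending only on $K,m,h_0$, with the following property. Let $R\ge e$, and let $f\in L^2(P_0)$ satisfy
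\begin{equation}\label{eq:hyp}
\Var_{P_0}f\le R^2h^{3/2},\qquad\sup_{\theta\in K_0}|P_\theta f-hL_\infty(\theta)|\le R\sqrt{h/T}.
\end{equation}
Then $\log R\ge c_0\Lambda$.
\end{proposition}

\begin{proof}
The function
\[
\Psi(z)=\int f\,(J_{z,h}-J_{z,\rho h})-(1-\rho)\,z\,hL_\infty(\theta_0)
\]
is holomorphic in $\re z>1$. By analytic continuation $\int J_{z,t}=1$, so $\Psi$ does not change if $f$ is centered under $P_0$. On the segment $I=[1+\eta,1+2\eta]$, the bias condition gives $|\Psi|\le2R\sqrt{h/T}$.

\emph{Step 1: a point where $\Psi$ is large.} Let $a=C_1\sqrt{\log R}$ and $A=a/\sqrt h$. By \eqref{eq:L2real} and the Cauchy--Schwarz inequality, the integral in $\Psi(A)$ has modulus at most
\[
CRh^{3/4}\sqrt A\,e^{-ca^2}=C\sqrt{ah}\,R^{1-cC_1^2}.
\]
The other term has modulus $(1-\rho)L_\infty(\theta_0)\,a\sqrt h$. We fix the constant $C_1$ so large that $A\ge4$ and $|\Psi(A)|\ge\sqrt h$.

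\emph{Step 2: a bound on a disc.} Let $\mathbb D=\{|z-A|<A-1\}$. This disc contains $I$. On it, $\re z>1$, $|z|\le2A$ and $|z|^2\le2A\re z$. By \eqref{eq:L2complex},
\[
|\Psi(z)|\le CRh^{3/4}\sqrt A\,e^{Ca^2}+Ca\sqrt h\le\sqrt h\,R^{C_2},\qquad z\in\mathbb D,
\]
for some constant $C_2\ge2$. The function $u=\log\big(|\Psi|/(\sqrt hR^{C_2})\big)$ is therefore subharmonic, with
\[
u\le0\text{ on }\mathbb D,\qquad u\le-\tfrac12\log T\text{ on }I,\qquad u(A)\ge-C_2\log R .
\]

\emph{Step 3: the maximum principle.} Let $G(z,s)$ be the Green function of $\mathbb D$, normalized by the singularity $-\log|z-s|$. Put $V(z)=\eta^{-1}\int_IG(z,s)\vd s$. This potential is continuous on $\overline{\mathbb D}$, harmonic in $\mathbb D\setminus I$, and zero on $\partial\mathbb D$. Comparison with the Green function of the half-plane $\re z>1$ gives, for $s\in I$,
\[
G(z,s)\le\log\Big|\frac{z+s-2}{z-s}\Big|\le\log\Big(1+\frac{4\eta}{|z-s|}\Big).
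\]
Hence $V\le2\int_0^{1/2}\log(1+4/t)\vd t\le4$. At the center, $G(A,s)=\log\frac{A-1}{A-s}\ge\eta/A$, so $V(A)\ge\eta/A$.

The maximum principle in $\mathbb D\setminus I$ gives $u\le-\frac18V\log T$. Evaluating at $A$,
\[
\frac{\eta\log T}{8A}\le C_2\log R .
\]
This reads $\sqrt h\log T\le C(\log R)^{3/2}$, which is the claim.
\end{proof}

The terms of an additive statistic may be very large and cancel each other. The next lemma removes these cancellations.

\begin{lemma}\label{lem:average}
For every additive statistic $S$ there is $f\in L^2(P_0)$ such that $NP_\theta f=\EE_\theta S$ for all $\theta\in K_0$, and $\Var_{P_0}f\le\frac2N\Var_{\theta_0}S$.
\end{lemma}

\begin{proof}
For $m-1\le j\le N$, consider the sum of the terms of \eqref{eq:additive} with index larger than $j$. Take its conditional expectation under $\PP_{\theta_0}$ given $X_0,X_h,\dots,X_{jh}$. By the Markov property, it is a square integrable function $G_j$ of the last $m$ of these variables, and $G_N=0$. For $m\le j\le N$ put
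\[
D_j(\bx)=f_j(\bx)+G_j(x_1,\dots,x_m)-G_{j-1}(x_0,\dots,x_{m-1}).
\]
Evaluated at $(X_{(j-m)h},\dots,X_{jh})$, these are the increments of the Doob martingale of $S$. By stationarity,
\[
\Var_{\theta_0}S=\Var_{P_0}G_{m-1}+\sum_{j=m}^N\Var_{P_0}D_j .
\]
Let $f(\bx)=N^{-1}\big(G_{m-1}(x_0,\dots,x_{m-1})+\sum_jD_j(\bx)\big)$. There are at most $2N$ terms, so the Cauchy--Schwarz inequality gives the variance bound. For $\theta\in K_0$, the functions $G_j$ are $P_\theta$-integrable because $P_\theta\le CP_0$. Their means telescope by stationarity, which leaves $NP_\theta f=\sum_jP_\theta f_j=\EE_\theta S$.
\end{proof}

\begin{lemma}\label{lem:floor}
Under $\PP_{\theta_0}$, $\EE[\Var(L_h\mid X_0,X_h)]\ge ch^{3/2}$. Consequently, every function $S$ of the observations satisfies $\EE_{\theta_0}[(S-L_T)^2]\ge cT\sqrt h$.
\end{lemma}

\begin{proof}
Let $\PP^0_x$ be the law of \eqref{eq:sde} with zero drift. By the Girsanov and Tanaka formulas, on $[0,h]$,
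\[
\frac{\mathrm d\PP_x}{\mathrm d\PP^0_x}=\exp\Big(U(x)-U(X_h)+\frac\gamma2L_h-\frac12\int_0^h\beta(X_s)^2\vd s\Big).
\]
This density is at least $c$ on $\{0<X_h<\sqrt h\}$, and $\mu\ge c$ on $(0,\sqrt h)$. The driftless process obeys Brownian scaling. So for every measurable $\psi$,
\[
\EE[(L_h-\psi(X_0,X_h))^2]\ge ch^{3/2}\int_0^1\EE^0_x\big[\Var^0_x(L_1\mid X_1)\,\ind{0<X_1<1}\big]\vd x .
\]
The integral is positive. Indeed, a bridge between two positive points avoids $0$ with positive probability, and then $L_1=0$. It also visits $0$ with positive probability, and then $L_1>0$ almost surely.

Given the observations, the $N$ pieces of the path are independent bridges. Their conditional variances add up, which proves the second claim.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{th:main}]
Let $S$ be additive, and define $B$ by $\sup_K\EE_\theta[(S-L_T)^2]=B^2T\sqrt h$. We may assume $B<\infty$, and $B\ge c$ by Lemma~\ref{lem:floor}. By \eqref{eq:vartanaka},
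\[
\Var_{\theta_0}(S-L_{h,N})\le CB^2Nh^{3/2}.
\]
Apply Lemma~\ref{lem:average} to $S-L_{h,N}$. To the resulting function add $2|x_1|\ind{x_0x_1<0}$, whose second moment is at most $Ch^{3/2}$. We obtain $f$ with $\Var_{P_0}f\le CB^2h^{3/2}$ and $NP_\theta f=\EE_\theta S$ on $K_0$. Hence, for $\theta\in K_0$,
\[
|P_\theta f-hL_\infty(\theta)|=\frac{|\EE_\theta[S-L_T]|}N\le\frac{Bh^{5/4}}{\sqrt T}\le CB\sqrt{h/T}.
\]
So \eqref{eq:hyp} holds with $R=CB\ge e$, for $C$ large enough. Proposition~\ref{prop:key} gives $B\ge ce^{c_0\Lambda}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:drift}]
For $a>0$, the quantity $\sqrt h\,e^{a\Lambda}$ increases with $h$. At $h=s\,h^*(T)$ it equals
\[
\sqrt s\,(\log\log T)^{3/2}(\log T)^{as^{1/3}-1}.
\]
This tends to $0$ for small $s$ and to $\infty$ for large $s$. Theorem~\ref{th:main} now gives both statements on $\cR(h,N)$, and \eqref{eq:clt} gives the CLT. The last statement follows from \eqref{eq:drift}, because $\EE[(M^\pm_T+r^\pm)^2]\le CT$ uniformly on $K$.
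\end{proof}

\subsection{Proof of Theorem~\ref{th:panel}}\label{sec:panel}

\emph{Upper bound.} Sum the kernel of $L^*_{h,N}$, with $T=nmh$ in \eqref{eq:tuned}, over the $nm$ pairs of consecutive observations. The paths are independent, so the error has variance at most $nm^2\sup_K\EE[\xi^2]\le CT\sqrt h\,e^{C\Lambda}$. By \eqref{eq:tunedbias}, its squared mean is at most $CThe^{C\Lambda}$.

\emph{Lower bound.} The argument of Lemma~\ref{lem:floor}, with all $\theta_i=\theta_0$, gives the bound $c\sqrt h$. We may therefore assume that $R=e^{c_0\Lambda/2}$ exceeds any prescribed constant. By Proposition~\ref{prop:key}, no $f$ satisfies \eqref{eq:hyp} with this $R$. We turn this fact into a pair of priors by duality, in the manner of \cite{PW}.

Consider the functions $\theta\mapsto P_\theta f+\psi(\theta)$ on $K_0$, where $\Var_{P_0}f\le R^2h^{3/2}$ and $\psi$ is continuous with $\|\psi\|_\infty<R\sqrt{h/T}$. They are continuous by dominated convergence. They form an open convex subset of $C(K_0)$ that does not contain $hL_\infty$. By the Hahn--Banach theorem there is a signed measure $\nu$ on $K_0$, with $|\nu|(K_0)=1$, whose integral against each of them is at most $h\int L_\infty\vd\nu$.

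Constants can be added to $f$, so $\nu(K_0)=0$. Let $q$ be the $L^2(P_0)$ norm of $\int(\mathrm dP_\theta/\mathrm dP_0)\,\nu(\mathrm d\theta)$. Optimizing over $f$ and $\psi$ gives
\[
h\int L_\infty\vd\nu\ \ge\ Rh^{3/4}q+R\sqrt{h/T}\ \ge\ cRh^{3/4}\big(q+n^{-1/2}\big).
\]

Set $s=(1+2q\sqrt n)^{-1}$ and $\Pi_\pm=\frac12(\delta_{\theta_0}+|\nu|\pm s\nu)$. These are probability measures on $K_0$. Draw the $\theta_i$ independently from $\Pi_+$, or independently from $\Pi_-$. The observations of one path then have law $P_\pm=\int P_\theta\,\Pi_\pm(\mathrm d\theta)$. Since $P_-\ge P_0/2$,
\[
\chi^2(P_+\,\|\,P_-)\le2s^2q^2\le\frac1{2n}.
\]
Thus $P_+^{\otimes n}$ and $P_-^{\otimes n}$ are at total variation distance at most $\frac12(e^{1/2}-1)^{1/2}\le\frac12$.

The two means $\EE_\pm\mathbb L$ differ by
\[
\Delta=nmh\,s\int L_\infty\vd\nu\ \ge\ cRh^{3/4}\sqrt n .
\]
By Le Cam's two-point argument, every $S$ satisfies $\max_\pm\EE_\pm[(S-\EE_\pm\mathbb L)^2]\ge\Delta^2/16$. Moreover, $\Var_\pm\mathbb L\le n\sup_K\EE_\theta[L_{mh}^2]\le Cnh^{3/2}$. This is at most $\Delta^2/64$ once $R$ is large. The triangle inequality then gives
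\[
\max_\pm\EE_\pm[(S-\mathbb L)^2]\ge\Delta^2/64\ge cR^2\,T\sqrt h .
\]
The maximal risk dominates both Bayes risks, so the theorem follows.\qed

\subsection{Proof of Theorem~\ref{th:hom}-ii)}\label{sec:hom}

Here $J_{z,t}$ is built from the given $\theta$, and constants may depend on $f$ and $\theta$. We continue analytically in the drift and in the lag simultaneously. Define
\[
\Psi(\zeta)=\zeta^2\int f\,J_{1/\zeta,\,1/\zeta}-L_\infty(\theta),\qquad\re\zeta>0 .
\]
Since $|f(\bx)|\le C|\bx|$, Lemma~\ref{lem:density} shows that $\Psi$ is holomorphic. For real $\zeta>0$, the scaling \eqref{eq:scaling} and the equivariance of $f$ give
\[
\Psi(\zeta)=e_f(\zeta^{-3},\theta).
\]

Let $\re\zeta\ge1$ and $z=t=1/\zeta$. Then $|z|\le1$, $\re z\ge|\zeta|^{-2}$, $t'\le1$ and $t'/|t|\le|\zeta|$. By \eqref{eq:joint} and Lemma~\ref{lem:density}-ii),
\[
|J_{z,t}(\bx)|\le C|\zeta|^{2m}e^{-U(x_0)/|\zeta|^2}\prod_{i=1}^mg_{t'}(\bar x_i-\bar x_{i-1}).
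\]
It follows that $\Psi_1(\zeta)=\zeta^{-2m-6}\Psi(\zeta)$ is bounded on $\re\zeta\ge1$, say by $C_0$.

Suppose that the claim fails, so that $\zeta^{-1}\log|\Psi_1(\zeta)|\to-\infty$ as $\zeta\to\infty$ along the real axis. Fix $a>0$. The function $e^{a(\zeta-1)}\Psi_1(\zeta)$ has exponential type. It is bounded on $[1,\infty)$, and bounded by $C_0$ on the line $\re\zeta=1$. By the Phragm\'en--Lindel\"of principle it is bounded in each of the two quadrants. Hence it is bounded by $C_0$ in the whole half-plane. Letting $a\to\infty$ gives $\Psi\equiv0$.

This means that $\EE_\theta[f(X_0,X_h,\dots,X_{mh})]=hL_\infty$ for every $h>0$. The left-hand side is at most $C(m+1)\EE_\theta|X_0|$, and we reach a contradiction as $h\to\infty$.\qed

\end{document}
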